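# Adaptive Learning with Artificial Barriers and Wells: Selecting the Superior Nash Equilibrium in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassan, Oommen and Yazidi equipped the Linear Reward-Inaction ($L_{R-I}$) scheme with artificial barriers. Their main theorem states that, in $2\times2$ games, the expected action probabilities approach some Nash equilibrium, and they ask how to steer the automata to the superior one. We answer this question for any number of players and actions, and for mixed as well as pure equilibria. Our scheme is a small, game-independent perturbation of theirs. Each player stores only its action probabilities and observes only its own noisy reward. In every finite game, play concentrates on Nash equilibria. In almost every game, including every bimatrix game whose two matrices have rank at least two, it concentrates on the equilibria that maximize the payoff of the worst-off player. A payoff-dominant equilibrium is then selected whenever one exists. We also prove that some perturbation is necessary: the original scheme fails in a $3\times3$ game with a unique equilibrium.

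## I. Introduction

A Learning Automaton (LA) repeatedly draws an action from a probability vector, receives a random response from its environment, and adjusts the vector [1]. When several automata play a game, each is part of the environment of the others. None of them sees the payoff matrices or the opponents' actions.

**Ergodic or Absorbing**: The classical $L_{R-I}$ scheme is absorbed at a vertex of the simplex. It can thus learn pure equilibria [2] but not mixed ones. An ergodic scheme forgets its initial state, and its outcome is described by a stationary distribution. The ergodic $L_{R-\epsilon P}$ scheme of Lakshmivarahan and Narendra learns mixed equilibria of zero-sum games [3].

**Environment types**: Responses are binary in a $P$-type environment, take finitely many values in a $Q$-type environment, and range over $[0,1]$ in an $S$-type environment. Our convergence proof covers all three at once.

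**LA with Artificial Barriers**: Artificial barriers go back to Oommen [4], and were applied to zero-sum games in [5]. Hassan, Oommen and Yazidi [6] replaced the targets $0$ and $1$ of $L_{R-I}$ by $p_{min}$ and $p_{max}$, and treated general-sum $2\times2$ games. Their convergence theorem does not identify the limit when there are several equilibria. In their coordination experiment, each pure equilibrium appears in about half of the runs, and favoring the superior one is left as future work. They also suggest that the analysis carries over to more actions.

**Learning Equilibria in General Games**: Deterministic dynamics face well-known obstructions [7], [8], which randomized rules can avoid. The regret testing of Foster and Young [9] approaches equilibrium in all two-player games. Germano and Lugosi [10] obtained almost sure convergence in generic $N$-player games. These rules collect statistics over synchronized blocks of rounds, and make no promise about the payoffs of the equilibrium reached.

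**Equilibrium Selection**: Building on [11], Pradelski and Young [12] gave a payoff-based rule that selects a *pure* equilibrium of greatest total payoff, in interdependent games that have a pure equilibrium. Their players keep moods and benchmarks, and observe payoffs without noise. The closest result to ours is that of Yang and Wu [13], whose dynamics select approximate mixed equilibria maximizing the smallest (transformed) payoff. Their players know their own payoff functions, observe the opponents' actions, and test beliefs in epochs. See also [14] for selection by belief-based learning.

**Objective and Contribution of this paper**: Our main result, Theorem 4, uses the same two parameters as [6], and improves the convergence theorem of that paper in three ways.

1. It covers any number of players and actions.
2. It controls the random strategies themselves, rather than their expectations.
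3. It identifies the limit as a best equilibrium for the worst-off player, under a rank condition that holds for almost every game and cannot simply be dropped.

The third point is the principal one. To our knowledge, no earlier rule makes this selection among all mixed equilibria from a player's own rewards alone. We do modify the update rule of [6], and Theorem 5 shows that this is unavoidable.

Several ideas are borrowed. Staying put until a test fails comes from [9]. The observation that the worst-off player can be made to leave first is from [13], and our rank condition is an analogue of interdependence [11], [12]. Maximizing the set of dissatisfied players is the device of Yongacoglu *et al.* [15]. Artificial noise in LA appears in [16], and a pull toward a reference strategy in [17]. We also use the relaxation argument of control theory, and exponential test functions in the manner of [18].

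Section II describes the games. Section III presents and analyzes the scheme. Section IV gives the counterexample for the original rule, and Section V returns to $2\times2$ games. Three lemmas on Markov chains are proved in the Appendix.

## II. The Game Model

There are $N\ge2$ players, and player $k$ has $m_k\ge2$ actions. The state $X(t)$ is the profile $x=(x^1,\dots,x^N)$ of action probability vectors. In each round the actions $\alpha^k\sim x^k$ are drawn independently. A response vector $(\beta^1,\dots,\beta^N)\in[0,1]^N$ is then drawn from a law that depends only on the joint action $\alpha$. Player $k$ sees only $\alpha^k$ and $\beta^k$.

The payoff $r^k(\alpha)$ is the mean of $\beta^k$. We assume throughout that no $r^k$ is identically zero. For $N=2$, the payoff matrices are denoted by $R$ and $C$.

Let $D_i^k(x)$ be the expected payoff of action $i$ of player $k$ against $x$, and let $D^k(x)=\sum_i x_i^kD_i^k(x)$. A profile is an $\varepsilon$-equilibrium if $D_i^k-D^k\le\varepsilon$ for all $i$ and $k$. Let $\mathcal E$ be the set of Nash equilibria, and put
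$$
\mu(x)=\min_kD^k(x),\qquad \mu^*=\max_{x\in\mathcal E}\mu(x),\qquad \mathcal E^*=\{x\in\mathcal E:\mu(x)=\mu^*\}.
$$
No equilibrium is strictly better for all players than a member of $\mathcal E^*$. If one equilibrium is strictly better for all players than every other, it is the only member of $\mathcal E^*$.

For $j\ne k$, let $M^{jk}(x)$ be the $m_j\times m_k$ matrix of expected payoffs to $j$ when $j$ and $k$ use pure actions and the others follow $x$. We say that $k$ *influences* $j$ at $x$ if this matrix has rank at least two. The game is *connected* if the directed graph of influences is strongly connected at every Nash equilibrium. For bimatrix games, this just means that $R$ and $C$ have rank at least two.

**Proposition 1.** *For fixed numbers of players and actions, Lebesgue-almost every game is connected.*

*Proof.* Fix $j\ne k$ and an open face of the product of simplices, of dimension $n$. For $x$ in this face, indifference of all players on their supports imposes $n$ independent linear conditions on the payoffs.

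Within the resulting linear space, the condition $\operatorname{rank}M^{jk}(x)\le1$ defines a proper algebraic subset. To see this, let $r^j$ depend only on the actions of $j$ and $k$, through the matrix $\mathbf 1\mathbf 1^\top+\mathbf e_1u^\top$ with $0\ne u\perp x^k$, and let all other payoffs be constant. Every player is then indifferent, and the rank is two.

The semialgebraic set of offending pairs (profile, game) therefore has smaller dimension than the space of games, and so does its projection. There are finitely many faces and pairs $j,k$. ∎

Some condition of this kind is necessary for selection. Let player 1 always receive $1$. Let player 2 receive $1$ if player 1 uses a designated action, and $1/2$ otherwise. Then $\mathcal E^*$ requires the designated action, but the observations of player 1 do not depend on which action it is.

We write $|\cdot|$ for the Euclidean norm, $\|x\|=\max_k|x^k|$, and $s_+=\max(s,0)$.

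## III. Game Theoretical LA Algorithm with Artificial Barriers and Wells

### A. Artificial Barriers and Wells

The parameters are the barrier $\eta=p_{min}$ and the learning rate $\theta$. Consider a player with $m$ actions and probability vector $p$. Let $\Delta_\eta$ be the set of probability vectors with all entries at least $\eta$. Its vertices are $v_i=(1-m\eta)\mathbf e_i+\eta\mathbf 1$. After action $i$ and response $\beta$, the rule of [6], written for $m$ actions, is
$$
p\leftarrow p+\theta\beta\,(v_i-p).\tag{1}
$$

We add many small wells inside the simplex. The players can all remain in wells only if they are near an equilibrium. Rewards pull a player toward the center of its well, against a tremble of fixed strength, so better-paid players stay longer. A player outside the wells occasionally makes a short hop.

To place the wells, consider the compact convex set
$$
\mathcal A=\Big\{(c,a):\ c\in\Delta_\eta,\ \ \sum_ia_i=0,\ \ |a|\le\sqrt\eta,\ \ a_i\ge-\eta-\sqrt\eta\,c_i\ \text{ for all } i\Big\}.\tag{2}
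$$
Fix a finite subset of $\mathcal A$ that approximates every pair of $\mathcal A$ within $\eta^4$ in both components. Since $\mathcal A$ has full dimension $2(m-1)$, we can take the first components to be distinct. We call them *anchors*, so that each anchor $c$ carries a *shift* $a$. Fix $0<w\le\eta^4$ such that the anchors are more than $6w$ apart. None of these choices depends on the game.

The *well* of $c$ is the closed ball of radius $w$ around $c$. A player outside all its wells is *free*. Given $p$, let $c$ be a nearest anchor, let $a$ be its shift, and put $h=(p-c)/w$. Define the Lipschitz functions
$$
\chi(p)=\min\{1,(3-|h|)_+\},\qquad \sigma(p)=\min\{1,(|h|-1)_+\},\qquad b(p)=\chi(p)\,(a-\eta^2h).\tag{3}
$$

**The scheme.** The player starts in $\Delta_{\eta/2}$. In each round, with probability $\theta\sigma(p)$, it *hops* to a uniformly chosen point of $\Delta_{\eta/2}$ within distance $3w$ of $p$. Otherwise it performs
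$$
p\leftarrow p+\theta\beta\,\big(v_i+b(p)-p\big)+\theta^{3/4}\chi(p)\,\xi.\tag{4}
$$
The *tremble* $\xi$ is uniform on the ball of radius $\eta\sqrt{(m+1)w}$ around the origin in the plane $\sum_i\xi_i=0$. Its covariance on that plane is $\eta^2wI$. All this randomization is private and independent.

Thus the barriers in (1) are displaced by $O(\sqrt\eta)$, the hops have length at most $3\eta^4$, and the tremble has mean zero. The position of $p$ relative to the anchors does the work that separate memory does in [9]–[13].

Throughout the analysis, $\eta$ is small enough that
$$
\epsilon:=3N\eta\le\tfrac1{10},\qquad (m_k+3)\sqrt\eta\le1\quad\text{for all }k.
$$
The rate $\theta$ is then taken sufficiently small. Unless stated otherwise, constants may depend on the game, on $\eta$ and on the wells, but not on $\theta$.

Let $S_k$ be the set $\Delta_{\eta/2}$ of player $k$, and let $S=\prod_kS_k$. The process stays in $S$. Indeed, (4) is a convex combination of points of $S_k$ where $\chi=0$, and elsewhere it is a small step from a point with all entries at least $3\eta/4$. On $S$, all the $D^k$ are bounded below by some $d\in(0,1]$.

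### B. The Expected Motion

The *hop-free process* is the one in which all players always use (4). Define
$$
g_i^k(x)=(1-m_k\eta)\frac{x_i^kD_i^k(x)}{D^k(x)}+\eta-x_i^k,\qquad W^k(x)=D^k(x)\big(g^k(x)+b(x^k)\big).\tag{5}
$$
Averaging (4) over the actions and responses shows that the hop-free process satisfies $E[\Delta X\mid X]=\theta W(X)$. The field $W$ is Lipschitz. Its flow $\Phi_s$ preserves $S$ for $s\ge0$, because $W^k$ points inward on the boundary of $S_k$.

Given an anchor $c^k$ with shift $a^k$, write
$$
h^k=\frac{x^k-c^k}{w_k},\qquad \phi^k(x)=\frac{g^k(x)+a^k}{\eta^2},\qquad \gamma_k=\frac{\eta^2}{w_k}\ge1.
$$
Whenever $|h^k|\le2$, the flow satisfies
$$
\dot h^k=\gamma_kD^k(x)\big(\phi^k(x)-h^k\big).\tag{6}
$$
For a profile of anchors $c$, let $B_c(\rho)=\{x:\|h\|\le\rho\}$. We call $c$ *balanced* if $\|\phi(c)\|\le3$, and *centered* if $\|\phi(c)\|\le2\epsilon$.

**Theorem 1.**

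1. *For $x,y\in S$, we have $|\phi^k(x)-\phi^k(y)|\le\epsilon\|x-y\|/\eta^4$. In particular, $\phi$ is $\epsilon$-Lipschitz as a function of $h$.*
2. *If $(x^k,a)\in\mathcal A$ and $|g^k(x)+a|\le3\eta^2$, then $D_i^k(x)-D^k(x)\le2\sqrt\eta$ for all $i$. In particular, balanced profiles are $2\sqrt\eta$-equilibria.*
3. *If $x^*\in\mathcal E$ and $\mu(x^*)>0$, then for all small $\eta$ there is a centered profile, and these profiles can be chosen to converge to $x^*$ as $\eta\to0$.*

*Proof.* 1) The ratio $x_i^kD_i^k/D^k$ is the probability of $\{\alpha^k=i\}$ under the law proportional to $r^k(\alpha)\prod_jx^j_{\alpha^j}$. Its derivative in a direction $u$ is the covariance, under this law, of the indicator of that event with $Y=\sum_ju^j_{\alpha^j}/x^j_{\alpha^j}$. The absolute values of these covariances sum over $i$ to at most
$$
E|Y-EY|\le\max|Y|\le2N\|u\|/\eta.
$$
Hence $g^k$ is $(3N/\eta)$-Lipschitz, which gives the claim.

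2) By (2), (5) and $x_i^k\ge\eta$,
$$
(1-m_k\eta)\,x_i^k\,\frac{D_i^k}{D^k}\le x_i^k-\eta-a_i+3\eta^2\le x_i^k(1+\sqrt\eta+3\eta).
$$
Thus $D_i^k-D^k\le\sqrt\eta+(m_k+3)\eta\le2\sqrt\eta$.

3) In this part, constants depend only on the game and $x^*$. Put $\hat x^k=(1-m_k\eta)x^{*k}+\eta\mathbf 1$. Then $D_i^k(\hat x)/D^k(\hat x)\le1+O(\eta)$ for all $i$, and the ratio is $1+O(\eta)$ on the support of $x^{*k}$. Consequently
$$
g^k(\hat x)=O(\eta),\qquad g_i^k(\hat x)\le\eta+O(\eta)\,\hat x_i^k.
$$
So $(\hat x^k,-g^k(\hat x))\in\mathcal A$ for small $\eta$. Choose $(c^k,a^k)$ within $\eta^4$ of this pair. By part 1, $|\phi^k(c)|\le\epsilon+\eta^2\le2\epsilon$. ∎

### C. Reaching the Equilibria

Write $x\rightsquigarrow y$ if, for every neighborhood $O$ of $y$, there are a neighborhood $O'$ of $x$ and constants $q,T>0$ with the following property. For all small $\theta$, from every state of $O'$, the process visits $O$ within $T/\theta$ rounds with probability at least $q$.

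This relation is reflexive, closed in $y$, and transitive by the strong Markov property. If every point of a compact set leads to some point of an open set $O$, a finite subcover gives one pair $(q,T)$ for the whole compact set. Lemma 3 in the Appendix supplies two kinds of moves:

- *Flow:* $x\rightsquigarrow\Phi_s(x)$ for all $s\ge0$.
- *Relocation:* if $k$ is free at $x$, then $x\rightsquigarrow(p,x^{-k})$ for all $p\in S_k$.

Let $Z$ be the set of zeros of $W$ at which no player is free.

**Theorem 2.**

1. *Each $B_c(1)$ contains at most one $z\in Z$. If it contains one, with coordinates $h_z$, then $c$ is balanced, and every orbit with $\|h(0)-h_z\|\le1$ satisfies*
$$
\|h(s)-h_z\|\le e^{-ds/2}\|h(0)-h_z\|.\tag{7}
$$
2. *For every $x\in S$ there is $z\in Z$ with $x\rightsquigarrow z$.*
3. *Suppose that the game is connected and $\eta$ is small enough. If some player is free at $x$, then $x\rightsquigarrow x'$ for every $x'\in S$.*

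*Proof.* *Part 1.* Regard $\phi$ as a function of $h$, and precede it by the componentwise projection onto $\{\|h\|\le2\}$. By Theorem 1, the resulting map is an $\epsilon$-contraction. Let $h_c$ be its fixed point. By (6), a zero of $W$ in $B_c(1)$ must have coordinates $h_c$, and then $\|\phi(c)\|\le1+\epsilon$.

While an orbit is in $B_c(2)$, every index $k$ attaining the maximum in $\|h-h_c\|>0$ satisfies
$$
\frac{d}{ds}|h^k-h_c^k|\le-\gamma_kD^k(1-\epsilon)\|h-h_c\|\le-\frac d2\|h-h_c\|.
$$
This proves (7). It also shows that any orbit that stays in $B_c(1)$ forever converges to a point of $Z$.

*A maximal set of free players.* Among the states $y$ with $x\rightsquigarrow y$, choose one with the most free players. Let $U$ be the set of its free players and $J$ the set of the others. Each $j\in J$ lies in the well of some anchor $c^j$.

**Claim.** *For every continuous path $\zeta(s)$ in $\prod_{k\in U}S_k$, the solution of*
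$$
\dot u=W^J(\zeta(s),u),\qquad u(0)=y^J,
$$
*keeps every $j\in J$ in the well of $c^j$ forever.*

The field $W^J$ is affine in each $x^k$ with $k\in U$. Hence
$$
W^J(\zeta(s),\cdot)=\sum_f\lambda_f(s)\,W^J(f,\cdot),
$$
where $f$ runs over the vertices of $\prod_{k\in U}S_k$ and the $\lambda_f(s)$ are products of barycentric coordinates. All players of $U$ are free at each $f$.

Divide $[0,T]$ into $n$ equal intervals. For each interval $I$ in order, and each $f$ in turn, relocate $U$ to $f$ and let the whole system flow for time $\int_I\lambda_f$. The players of $U$ move by $O(1/n)$ during this flow. For large $n$ they remain free, so the next relocation is allowed.

Over the moves belonging to $I$, the $J$-coordinates change from their initial value $u_0$ by
$$
\sum_f\Big(\int_I\lambda_f\Big)W^J(f,u_0)+O(n^{-2}).
$$
The solution $u$ obeys the same formula, with its own initial value. So the discrepancies at successive endpoints satisfy $e_{l+1}\le(1+O(1/n))e_l+O(n^{-2})$, and $e_n=O(1/n)$.

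Being free is an open condition. If some $j\in J$ were free at $u(T)$, we would therefore reach a state with more than $|U|$ free players. Hence $u^j(T)$ lies in a well for every $T$, and by continuity it is always the same well. This proves the Claim.

By (5), $x^k+g^k(x)\in\Delta_\eta$. Brouwer's theorem thus gives a profile $\bar x=(\bar x^U,c^J)$ with $\bar x^k\in\Delta_\eta$ and $g^k(\bar x)=0$ for all $k\in U$.

*Part 2.* For $k\in U$, choose $(c^k,a^k)$ within $\eta^4$ of $(\bar x^k,0)\in\mathcal A$. By Theorem 1, these players have $|\phi^k|\le2\epsilon+\eta^2<1$ on $B_c(1)$.

Starting from $y$, relocate them to their anchors and follow the flow. The players of $J$ stay in their wells, by the Claim applied to the actual path of $U$. The players of $U$ stay in theirs, because (6) points strictly inward when $|h^k|=1$. The orbit remains in $B_c(1)$, and so it converges to a point of $Z$.

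*Part 3.* Now $U\ne\emptyset$. It suffices to show that $J=\emptyset$, since all players can then be relocated. Suppose that this fails along a sequence $\eta\to0$. We may assume that $U$ and $J$ are constant along the sequence.

Apply the Claim to an arbitrary constant path $\zeta$. It follows that
$$
|\phi^j(\zeta,c^J)|\le2\qquad\text{for all }j\in J.\tag{8}
$$
Otherwise, by (6), the component of $h^j$ in the direction of this vector would grow forever at a rate of at least $d(2-\epsilon-1)$.

By (8) and Theorem 1, $\bar x$ is a $2\sqrt\eta$-equilibrium. Along a subsequence, it converges to some $x^*\in\mathcal E$. Moreover, (8), (5) and $c_i^j\ge\eta$ give
$$
\big|D_i^j(\zeta,c^J)-\varrho_i\,D^j(\zeta,c^J)\big|\le4\eta,\qquad \varrho_i=\frac{c_i^j-\eta-a_i^j}{(1-m_j\eta)\,c_i^j},
$$
where $\varrho_i$ does not depend on $\zeta$.

Fix $k\in U$, and let $\zeta$ be $\bar x^U$ with its $k$th component replaced by $v_1,\dots,v_{m_k}$ in turn. The resulting columns $(D_i^j)_i$ form a matrix that is entrywise within $4\eta$ of a matrix of rank at most one. It converges to $M^{jk}(x^*)$, which therefore has rank at most one. So no player of $U$ influences any player of $J$ at $x^*$. This contradicts connectedness. ∎

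### D. The Time Spent in the Wells

We next show that a centered profile $c$ holds the players for roughly $\exp(\mu(c)/\sqrt\theta)$ rounds, and that this expression is an approximate upper bound for every profile.

Fix $0<\delta\le1/4$. Take $\eta$ so small that $16\epsilon\le\delta^2$, and that each $D^k$ varies by at most $\delta/2$ on each $B_c(2)$. Let $F$ be the compact set of states at which some player $k$ is at distance at least $(1+\delta)w_k$ from all its anchors. Every state lies in $F$ or in some $B_c(1+\delta)$.

**Theorem 3.** *The following hold for all small $\theta$.*

1. *Let $c$ be centered, with $\mu(c)>2\delta$. From any state of $B_c(\delta)$, with probability at least $1/2$, the process stays in $B_c(1)$ for at least $\exp\big((\mu(c)-2\delta)/\sqrt\theta\big)$ rounds.*
2. *Let $c$ be arbitrary. From any state of $B_c(1+\delta)$, with probability at least $1/4$, the process visits $F$ within $\exp\big((\mu(c)+11\delta)/\sqrt\theta\big)$ rounds. If $c$ is not balanced, $O(1/\theta)$ rounds suffice.*

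*Proof.* Consider a hop-free step from $B_c(2)$. Let $f$ be a function of $h^k$ with Lipschitz gradient, and put $Y=\Delta f/\sqrt\theta$. The increment $\Delta h^k$ is the sum of an $O(\theta)$ term with mean $\theta\gamma_kD^k(\phi^k-h^k)$ and an $O(\theta^{3/4})$ term with mean zero and covariance $\theta^{3/2}\gamma_kI$. Hence $Y=O(\theta^{1/4})$, and
$$
EY=\sqrt\theta\,\gamma_kD^k\langle\nabla f,\phi^k-h^k\rangle+O(\theta),\qquad EY^2=\sqrt\theta\,\gamma_k|\nabla f|^2+O(\theta^{3/4}).
$$
Therefore, uniformly on $B_c(2)$,
$$
Ee^Y=1+\sqrt\theta\,\gamma_k\,\mathcal Hf+O(\theta^{3/4}),\qquad \mathcal Hf=D^k\langle\nabla f,\phi^k-h^k\rangle+\tfrac12|\nabla f|^2.\tag{9}
$$

1) No hop occurs from $B_c(1)$. Take $f=\lambda|h^k|^2$ with $\lambda=\mu(c)-\delta$. On $B_c(1)$ we have $|\phi^k|\le3\epsilon$ and $D^k-\lambda\ge\delta/2$. Thus
$$
\mathcal Hf\le2\lambda|h^k|\big(3\epsilon-\delta|h^k|/2\big),
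$$
which is at most $-\lambda\delta^3/2$ when $|h^k|\ge\delta$.

By (9), the quantity $Q_k=\exp(\lambda|h^k|^2/\sqrt\theta)$ has nonpositive drift when $|h^k|\ge\delta$. When $|h^k|\le\delta$, its next value is at most $2e^{\delta^2/\sqrt\theta}$. Let $\tau$ be the exit time from $B_c(1)$. For every integer $H\ge1$,
$$
e^{\lambda/\sqrt\theta}\Pr(\tau\le H)\le E\sum_kQ_k(\tau\wedge H)\le3NH\,e^{\delta^2/\sqrt\theta}.
$$
For $H=\lceil e^{(\lambda-\delta)/\sqrt\theta}\rceil$, the probability tends to zero.

2) First consider the hop-free process, and let $\tau$ be its hitting time of $F$. Up to and including time $\tau$, it lies in $B_c(1+2\delta)$.

Choose $k$ with $D^k(c)=\mu(c)$, and a unit vector $u$ in the plane $\sum_i u_i=0$ with $\langle u,\phi^k(c)\rangle\ge0$. Put
$$
s=\langle u,h^k\rangle,\qquad \lambda=\max_{B_c(2)}D^k,\qquad f=\lambda s_+^2+\delta s.
$$
Then $f'=2\lambda s_++\delta$ and $\langle u,\phi^k\rangle\ge-2\epsilon$ on $B_c(2)$. So
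$$
\mathcal Hf\ge f'\big(-2\epsilon-\lambda s_++f'/2\big)=f'(\delta/2-2\epsilon)\ge\delta^2/4.
$$
Up to time $\tau$ we have $-2\delta\le f\le\mu(c)+8\delta$. By (9), before time $\tau$ the quantity $e^{f/\sqrt\theta}$ has drift at least $\frac18\delta^2\sqrt\theta\,e^{-2\delta/\sqrt\theta}$. Optional stopping gives
$$
E\tau\le\frac{8}{\delta^2\sqrt\theta}\exp\frac{\mu(c)+10\delta}{\sqrt\theta}.
$$
If $c$ is not balanced, choose instead $k$ with $|\phi^k(c)|>3$, and let $u$ be the direction of $\phi^k(c)$. Then $s$ has drift at least $\theta d(3-2\epsilon-2)>0$, and so $E\tau=O(1/\theta)$. In both cases, Markov's inequality shows that $\tau$ is within the stated bound with probability at least $1/2$.

Couple the actual process with the hop-free one until the first hop. With probability at least $1/2$, within the stated time, it either reaches $F$ or makes its first hop from $B_c(1+\delta)$. Such a hop is uniform on a full ball of radius $3w$. This ball contains no point within $(1+\delta)w$ of another anchor. The points within $(1+\delta)w$ of the present anchor fill at most $5/12$ of it. So the hop lands in $F$ with probability at least $1/2$. ∎

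### E. Convergence and Selection

**Theorem 4.** *Consider any finite game as in Section II, in a $P$-, $Q$- or $S$-type environment, and let all players use the scheme of Section III-A. For small $\eta$ and then small $\theta$, the law of $X(t)$ converges to a stationary law that does not depend on $X(0)$. Moreover:*

1. *In every game,*
$$
\lim_{\eta\to0}\ \limsup_{\theta\to0}\ \lim_{t\to\infty}E\,\operatorname{dist}(X(t),\mathcal E)=0.
$$
2. *In every connected game, and hence in almost every game,*
$$
\lim_{\eta\to0}\ \limsup_{\theta\to0}\ \lim_{t\to\infty}E\,\operatorname{dist}(X(t),\mathcal E^*)=0.
$$

*In particular, if the game is connected and $\mathcal E^*=\{x^*\}$, then in this order of limits $X(t)\to x^*$ in probability and $E[X(t)]\to x^*$.*

*Proof.* Lemma 1 gives convergence to the stationary law $\pi_\theta$. In both parts we bound the stationary mass outside a suitable set $G$ by Lemma 2.

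1) Let $G$ be the union of the sets $B_c(2)$ over balanced $c$. For $z\in Z$, let $O_z=\{\|h-h_z\|<d/(8N)\}$. By Theorem 2 and compactness, there are $q,T>0$ such that, from every state, the process visits some $O_z$ within $T/\theta$ rounds with probability at least $q$.

By (7), an orbit that starts in $O_z$ stays there. Since $\sigma(x^k)\le\|h-h_z\|$ on $O_z$, it also satisfies
$$
\int_0^\infty\sum_k\sigma(x^k(s))\,ds\le\tfrac14.
$$
Fix any $T'>0$. By (12) in the Appendix, the hop-free process tracks this orbit for $T'/\theta$ rounds. The probability of a hop in that period is therefore at most $1/4+o(1)$. For small $\theta$, the actual process thus stays in $G$ throughout the period with probability at least $1/2$.

Lemma 2 yields $\limsup_{\theta\to0}\pi_\theta(S\setminus G)\le2T/(qT')$. As $T'$ is arbitrary, $\pi_\theta(G)\to1$. By Theorem 1, every point of $G$ is within $2\eta^4$ of a $2\sqrt\eta$-equilibrium. By compactness, the distance of such points from $\mathcal E$ tends to zero uniformly as $\eta\to0$.

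2) If $\mu^*=0$, then $\mathcal E^*=\mathcal E$ and part 1 applies. Otherwise fix $0<\delta<\mu^*/4$. Take $\eta$ small enough for Theorems 2 and 3, and for Theorem 1 to provide a centered profile $c^*$ with $\mu(c^*)\ge\mu^*-\delta$. Now let
$$
G=\bigcup\big\{B_c(1+\delta):\ c\text{ balanced},\ \mu(c)\ge\mu^*-15\delta\big\},
$$
and put
$$
n=\big\lceil e^{(\mu^*-4\delta)/\sqrt\theta}\big\rceil,\qquad H=\big\lfloor e^{(\mu^*-3\delta)/\sqrt\theta}\big\rfloor.
$$
A state outside $G$ lies in $F$, or in some $B_c(1+\delta)$ with $c$ unbalanced or $\mu(c)<\mu^*-15\delta$. From such a state, consider three successive stages.

- The process visits $F$ within $n$ rounds with probability at least $1/4$, by Theorem 3.
- From $F$, it visits $B_{c^*}(\delta)$ within $T/\theta\le n$ rounds with probability at least $q$. Here $q,T>0$ come from part 3 of Theorem 2 and the compactness of $F$.
- It then stays in $B_{c^*}(1)\subset G$ for $H$ rounds with probability at least $1/2$, by Theorem 3.

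The strong Markov property and Lemma 2 give
$$
\pi_\theta(S\setminus G)\le\frac{16\,n}{qH}=O\big(e^{-\delta/\sqrt\theta}\big).
$$
As $\eta\to0$, every limit of points of $G$ is a Nash equilibrium with $\mu\ge\mu^*-15\delta$. The iterated upper limit in the theorem is therefore at most
$$
\max\{\operatorname{dist}(x,\mathcal E^*):x\in\mathcal E,\ \mu(x)\ge\mu^*-15\delta\}.
$$
This tends to zero with $\delta$, because $\mathcal E$ is compact and $\mu$ is continuous. ∎

The criterion can be weighted. If player $k$ multiplies its responses by $\lambda_k\in(0,1]$, neither $\mathcal E$ nor connectedness changes. In a connected game, the scheme then selects the equilibria that maximize $\min_k\lambda_kD^k$.

## IV. The Original Scheme with Three Actions

Without a modification, even the convergence of expectations does not extend to larger games.

**Theorem 5.** *Consider the $P$-type game*
$$
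R=\begin{pmatrix}7/8&1-\delta&1\\ 1&1/2&1-\delta\\ 1-\delta&1&1/2\end{pmatrix},\qquad C=R^\top.\tag{10}
$$
*For all sufficiently small $\delta>0$, it has a unique Nash equilibrium $(p^*,q^*)$, and $p_1^*+q_1^*>1.3$. If both players start in $\Delta_\eta$ and use (1), with any sufficiently small $\eta>0$, then*
$$
\limsup_{\theta\to0}\ \limsup_{t\to\infty}E[p_1(t)+q_1(t)]\le1.16.
$$

*Proof.* *The equilibrium.* Let $\omega=(1/8,1/2,1/2)$ and $\delta<1/8$, and read indices modulo 3. Action $i$ earns $1-\omega_iq_i-\delta q_{i+1}$ against $q$. If $q_i=0$, then action $i$ is strictly better than action $i+1$, so $p_{i+1}=0$ in equilibrium. Repeating the argument for the two players alternately forces $q=0$.

Both equilibrium strategies are therefore fully mixed. The indifference equations determine them uniquely, since $\omega_1\omega_2\omega_3+\delta^3\neq0$. They tend to $(2/3,1/6,1/6)$ as $\delta\to0$.

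*A function that tends to decrease.* Put
$$
\Psi=\sum_i\omega_ip_iq_i\in[0,\tfrac12],\qquad \Gamma=\sum_ip_i(\omega_iq_i-\Psi)^2+\sum_iq_i(\omega_ip_i-\Psi)^2.
$$
From (1), with an absolute implied constant,
$$
|\Delta\Psi|\le\theta,\qquad E[\Delta\Psi\mid X]=\theta\big(-\Gamma+O(\delta+\eta+\theta)\big).\tag{11}
$$
There are seven zeros of $\Gamma$ with $\Psi>0$. At each of them, $p$ and $q$ have a common support, on which $p_i=q_i=\Psi/\omega_i$. In particular, $\Psi\ge1/12$ there.

Consider a fixed compact set on which $\Gamma>0$. For small $\delta,\eta,\theta$, the drift in (11) is at most $-\gamma\theta$ on this set, for some fixed $\gamma\in(0,1]$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $e^{\gamma\Psi/\theta}$ is a supermartingale until it exits the set. Thus:

(∗) The mean exit time is $O(1/\theta)$, and $\Psi$ rises by $\ell$ by that time with probability at most $e^{-\gamma\ell/\theta}$.

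Apply (∗) to the band $1/200\le\Psi\le1/50$. For an absolute constant $\kappa>0$, each excursion out of $L=\{\Psi<1/200\}$ reaches the level $1/50$ with probability at most $e^{-3\kappa/\theta}$.

*Reaching $L$.* A *push* consists of $\lceil s/\theta\rceil$ consecutive rounds in which the pair $(1,2)$ is played and both players are rewarded, where $0<s<1$. After $l$ rounds of a push, $p_1,q_2\ge\max(\eta,l\theta/4)$. Hence, uniformly in the initial state,
$$
\liminf_{\theta\to0}\theta\log\Pr(\text{push})\ge\int_0^s\log(u^2/32)\,du.
$$
Fix $s$ so that the right-hand side exceeds $-\kappa/7$, and put $\lambda=1-e^{-s}$. Up to $O(\eta+\theta)$, a push maps $(p,q)$ to $(1-\lambda)(p,q)+\lambda(\mathbf e_1,\mathbf e_2)$. At each of the seven zeros $z$, this map gives the value
$$
(1-\lambda)^2\Psi(z)+\lambda(1-\lambda)(\omega_1q_1+\omega_2p_2)\le(1-\lambda^2)\Psi(z).
$$
So we can fix $\ell>0$ and open neighborhoods $O_z$ with two properties, valid for small $\eta$ and $\theta$. On $O_z$ we have $|\Psi-\Psi(z)|<\ell$, and a push from $O_z$ ends with $\Psi\le\Psi(z)-2\ell$.

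Apply (∗) to the complement of $L\cup\bigcup_zO_z$. From any state, with probability at least $1/2$, the process reaches this union in $O(1/\theta)$ rounds, with $\Psi$ rising by less than $\ell$. Alternate such descents with pushes. The values $\Psi(z)$ of the successive zeros strictly decrease, so at most seven pushes are needed. From any state, $L$ is therefore reached in $O(1/\theta)$ rounds with probability at least $2^{-8}e^{-\kappa/\theta}$.

*Conclusion.* Consider the $\lceil e^{2\kappa/\theta}\rceil$ rounds preceding a large time $t$. With probability tending to one as $\theta\to0$, uniformly in $t$, the process visits $L$ in this window and no excursion starting in the window reaches $1/50$. On that event, $\Psi(X(t))\le1/50$. The result follows from $p_1+q_1\le1+p_1q_1\le1+8\Psi$. ∎

By Theorem 4, the scheme with wells does converge to the equilibrium of (10).

## V. The Three Cases of the $2\times2$ Game

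We return to the classification used in [6].

**Cases 1 and 2: one mixed or one pure equilibrium.** When the equilibrium is unique, part 1 of Theorem 4 gives convergence to it, both in probability and in expectation.

**Case 3: two pure equilibria and one mixed.** Each player's strict preference reverses with the opponent's action. A nonnegative matrix of rank one cannot have this property, so every such game is connected and part 2 applies. The example of [6] is
$$
R=\begin{pmatrix}0.3&0.1\\0.2&0.3\end{pmatrix},\qquad C=\begin{pmatrix}0.3&0.2\\0.1&0.2\end{pmatrix}.
$$

| Equilibrium $(p_1,q_1)$ | Payoffs | $\mu$ |
|---|---|---|
| $(1,1)$ | $(0.3,\ 0.3)$ | $0.3$ |
| $(0,0)$ | $(0.3,\ 0.2)$ | $0.2$ |
| $(1/2,\ 2/3)$ | $(7/30,\ 0.2)$ | $0.2$ |

The runs reported in [6] split about evenly between the first two equilibria. In the limit of Theorem 4, the present scheme selects $(1,1)$ from every initial state.

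## VI. Conclusion

A small perturbation of $L_{R-I}$ with artificial barriers approaches Nash equilibrium in all finite games. In all connected games, it selects the equilibria, pure or mixed, that are best for the worst-off player. The unperturbed scheme can fail with three actions per player.

The result is asymptotic. Selection relies on sojourn times that are exponential in $\theta^{-1/2}$, and the required smallness of the parameters depends on the game, so we make no claim of practical speed. We leave open whether a comparably small perturbation can select the mixed equilibrium of greatest total payoff.

## Appendix: Three Lemmas on Markov Chains

**Lemma 1.** *For small $\theta$, the scheme has a unique stationary law $\pi_\theta$, and the law of $X(t)$ converges to it in total variation from every initial state.*

*Proof.* Condition on the actions and responses of a round. The players then move independently. A player with $|h|\ge2$ hops with probability $\theta$. A player with $|h|\le2$ performs (4) with probability at least $1-\theta$, and its tremble, of order $\theta^{3/4}$, dominates the remaining $O(\theta)$ displacement.

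Hence there is $\rho>0$, depending on $\theta$, such that the transition law from any $x$ dominates a fixed positive multiple of Lebesgue measure on $\{y\in S:\|y-x\|\le\rho\}$. The set $S$ is a convex body, so its intersections with balls of radius $\rho/3$ centered in $S$ have volume bounded below. Chain such balls along the segment from $x$ to a fixed point of $S$. This shows that some power of the transition kernel dominates one nonzero measure, uniformly in $x$. That is Doeblin's condition, which implies the lemma. ∎

**Lemma 2.** *Let a Markov chain have stationary law $\pi$, and let $G$ be a measurable set. Suppose that from every state outside $G$, with probability at least $q$, a run of $H$ consecutive states in $G$ begins within $n$ steps. Then $\pi(G^c)\le n/(qH)$.*

*Proof.* Start the chain from $\pi$. Let $A_t$ be the event that $X(t)\notin G$ and $X(t+1),\dots,X(t+H)\in G$. All the $A_t$ have the same probability, and $A_0,\dots,A_{H-1}$ are disjoint. Thus $\Pr(A_t)\le1/H$. Considering the last visit to $G^c$ before the run gives
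$$
q\,\pi(G^c)\le\Pr(A_0\cup\dots\cup A_{n-1})\le n/H.\qquad∎
$$

**Lemma 3.** *For every $T$, the hop-free process $\tilde X$ satisfies, uniformly in its initial state $x$,*
$$
E\max_{t\le T/\theta}\|\tilde X(t)-\Phi_{\theta t}(x)\|^2=O(\sqrt\theta).\tag{12}
$$
*The flow and relocation moves of Section III-C are valid.*

*Proof.* Each increment of $\tilde X$ is $\theta W(\tilde X)$ plus a martingale difference of size $O(\theta^{3/4})$. By Doob's inequality, the largest partial sum of these differences up to time $T/\theta$ has mean square $O(\sqrt\theta)$. Since $W$ is Lipschitz, Gronwall's inequality gives (12).

Couple $X$ with $\tilde X$ until the first hop. Conditionally on $\tilde X$, the probability of no hop in $t\le T/\theta$ rounds is at least $(1-\theta)^{Nt}\ge e^{-2NT}$. Together with (12) and the continuity of the flow, this proves the flow move.

Now let $k$ be free at $x$. Suppose first that $|p-x^k|<3w_k$, and let $O$ be a neighborhood of $(p,x^{-k})$. There are a neighborhood $O_1$ of $x$ and $q_1>0$ such that, for small $\theta$, from every state of $O_1$, player $k$ hops and the next state lies in $O$ with probability at least $q_1\theta$.

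Choose $T>0$ and a neighborhood $O'$ of $x$ whose orbits remain in a compact subset of $O_1$ up to time $T$. Start in $O'$. By (12), for each $t<T/\theta$, the probability that the first hop occurs in round $t$ and leads to $O$ is at least $\frac12e^{-2NT}q_1\theta$. These events are disjoint, so their total probability is at least $\frac12e^{-2NT}q_1T$. Hence $x\rightsquigarrow(p,x^{-k})$.

For a general $p\in S_k$, the wells meet the segment from $x^k$ to $p$ in finitely many disjoint closed intervals of length at most $2w_k$. The segment can therefore be traversed in finitely many moves shorter than $3w_k$, each starting from a free point. Transitivity completes the proof. ∎
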